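# Fixed-Precision Transformers with Tree Summation Recognize Exactly NC¹

Claude

*Autonomous unpublished manuscript*

## Abstract

An upper bound on finite-precision transformers has to say how long sums are rounded. Chiang, Cholak and Pillay round each sum over positions once, and place fixed-precision encoders in a counting logic inside $\mathsf{TC}^0$. Li and others round after every addition, from left to right, obtain $\mathsf{AC}^0$, and leave open what happens when the additions form a tree. We settle this question. Under every summation order of logarithmic depth, transformers of fixed precision, constant depth and polynomial width recognize exactly $\mathsf{NC}^1$, and a single one-layer transformer of width two already recognizes an $\mathsf{NC}^1$-complete language. We also show that left-to-right summation reaches all of $\mathsf{NC}^1$ once numbers have two exponent bits and about $\log\log n$ significant bits. In both settings, the familiar $\mathsf{TC}^0$ bound fails unless $\mathsf{TC}^0=\mathsf{NC}^1$.

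## 1 Introduction

Circuit complexity supplies the standard account of what a transformer cannot do in one forward pass. Under several definitions, transformers recognize only languages in $\mathsf{TC}^0$ (Merrill & Sabharwal, 2023; Chiang, 2025). They are therefore thought unable to solve $\mathsf{NC}^1$-complete problems, like evaluating Boolean formulas (Buss, 1987) or composing permutations (Barrington, 1989).

Because rounded addition is not associative, each definition must choose a way of adding many numbers. Chiang et al. (2023) show that fixed-precision encoders are definable in the counting logic $\mathsf{FOC}[+;\mathsf{MOD}]$. Their proof tolerates any rounding scheme, provided that averages over positions are rounded only once. Li et al. (2024) round after each addition, going from left to right. They obtain an upper bound of $\mathsf{AC}^0$ for constant precision, and of $\mathsf{TC}^0$ for logarithmic precision with no exponent. They leave summation along a tree, which is how a parallel machine adds, for future work. Their bounds also leave out logarithmic precision with an exponent. (Section 7 reviews other work.)

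| Numbers | Sequential order | Any parallel order |
|---|---|---|
| fixed format | within $\mathsf{AC}^0$ (Li et al.) | **exactly $\mathsf{NC}^1$** |
| $O(\log n)$ bits, fixed-point | within $\mathsf{TC}^0$ (Li et al.) | **between $\mathsf{NC}^1$ and $\mathsf{AC}^1$** |
| $O(\log n)$ bits, floating-point | **between $\mathsf{NC}^1$ and $\mathsf{L}/\mathrm{poly}$** | **between $\mathsf{NC}^1$ and $\mathsf{AC}^1$** |

*Figure 1. Languages of constant-depth, polynomial-width transformers that round after every addition. The bold entries are Theorems 4, 7 and 8.*

We resolve both cases, and also extend a normal form of Chiang et al. At fixed precision, everything in a transformer except aggregation over positions is a finite table. So the network reduces to a bounded number of aggregates, and in the other direction, uniform attention computes an aggregate. Their aggregates are counts. We replace counts with rounded sums (§4), bound the complexity of those sums from above (§5), and show that they can evaluate Boolean formulas (§6).

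The outcome does not depend on a contrived tree or number system. It holds for every order of logarithmic depth, and for fixed-point numbers as well as the usual floating-point formats with saturating overflow. Merely rebracketing the additions takes fixed-precision transformers from $\mathsf{AC}^0$ to all of $\mathsf{NC}^1$.

## 2 Preliminaries

Logarithms have base 2, and $\mathbb I[\phi]$ is 1 or 0 according to whether $\phi$ holds. Input strings are nonempty.

All circuit classes are non-uniform. Recall that
$$\mathsf{AC}^0\subsetneq\mathsf{TC}^0\subseteq\mathsf{NC}^1\subseteq\mathsf{L}/\mathrm{poly}\subseteq\mathsf{AC}^1 .$$
The first inclusion is strict because of PARITY (Furst et al., 1984).

A *formula* on strings $w\in\Sigma^n$ is a tree of AND and OR gates whose leaves are constants or tests $\mathbb I[w_j=a]$. Leaves have depth 0. Since negations can be pushed to the leaves and eliminated, a language is in $\mathsf{NC}^1$ iff it has formulas of fan-in two and depth $O(\log n)$.

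A *projection* is a reduction that maps the strings of each length $n$ to strings of one polynomially bounded length, with each output symbol depending on at most one input symbol. Hardness always refers to projections. An $\mathsf{NC}^1$-hard language is thus outside $\mathsf{AC}^0$, and outside $\mathsf{TC}^0$ unless $\mathsf{TC}^0=\mathsf{NC}^1$.

## 3 Transformers

Our model is essentially that of Li et al. (2024), with the order of summation made a parameter.

### 3.1 Representing numbers

**Definition 1.** Let $s\ge r\ge4$ and $2\le p\le r+s$. The *format* with $r$ integer bits, $s$ fractional bits and *precision* $p$ is
$$\mathbb F=\{m2^e \mid m,e\in\mathbb Z,\ |m|<2^p,\ -s\le e\le r-p\}.$$
Its least positive element is $u=2^{-s}$, and its greatest element is called $\Omega$.

There are $r+s-p+1$ exponents. If there is only one, the format is *fixed-point*. The finite numbers of binary16, bfloat16 and binary32 have $(r,s,p)=(16,24,11)$, $(128,133,8)$ and $(128,149,24)$.

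We write $\operatorname{rd}(x)$ for the element of $\mathbb F$ nearest to $x$, so overflow saturates at $\pm\Omega$. Ties either all go toward zero, or all go *to even*, that is, to the neighbor that is an even multiple of the gap between the two neighbors. In both cases, $\operatorname{rd}$ is nondecreasing and odd.

Let $x\oplus y=\operatorname{rd}(x+y)$, and define $\otimes$ and $\oslash$ likewise, with $x\oslash0=0$. The operation $\oplus$ is commutative, is nondecreasing in each argument, and has neutral element 0.

### 3.2 Summation orders

**Definition 2.** A *summation order* is a sequence $(T_m)_{m\ge1}$, where $T_m$ is a full binary tree with $m$ leaves, labeled $1,\dots,m$ in any order. We obtain $\operatorname{Sum}(z_1,\dots,z_m)$ by putting $z_j$ at leaf $j$ and applying $\oplus$ at every internal node. The order is *parallel* if $T_m$ has depth $O(\log m)$.

The *pairwise* order, which sums two halves recursively, is parallel (see Higham, 1993). The *sequential* order is $((z_1\oplus z_2)\oplus z_3)\oplus\cdots$.

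An inner product means $\langle x,y\rangle=\operatorname{Sum}_k(x_k\otimes y_k)$, and a matrix–vector product consists of such inner products.

### 3.3 Hidden layers

**Definition 3.** An *attention head* maps $x_1,\dots,x_n\in\mathbb F^d$ to $c_1,\dots,c_n$, where
$$
\begin{aligned}
e_{ij}&=\operatorname{rd}\bigl(\exp\langle W^{Q}x_i,W^{K}x_j\rangle\bigr),\\
\alpha_{ij}&=e_{ij}\oslash\operatorname{Sum}_k e_{ik},\\
c_i&=\operatorname{Sum}_j\bigl(\alpha_{ij}\otimes W^{V}x_j\bigr).
\end{aligned}
$$
A *masked* head sets $e_{ij}=0$ for $j>i$. A *layer*, with heads indexed by $h$, maps $x_i$ to $x_i'$, where
$$
\begin{aligned}
y_i&=x_i\oplus\operatorname{Sum}_h c_i^{(h)},\\
x_i'&=y_i\oplus\bigl(W^{(2)}\max(0,W^{(1)}y_i\oplus b^{(1)})\oplus b^{(2)}\bigr).
\end{aligned}
$$
All matrices are in $\mathbb F^{d\times d}$ and all biases are in $\mathbb F^d$. The second line is the *feed-forward network* (FFN).

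### 3.4 Classifiers and families

**Definition 4.** A *classifier* of width $d$ has a word embedding $\mathrm{WE}\colon\Sigma\to\mathbb F^d$, a positional encoding $\mathrm{PE}\colon\mathbb N\to\mathbb F^d$, and a finite stack of layers. It applies the layers to the *input vectors* $A_i=\mathrm{WE}(w_i)\oplus\mathrm{PE}(i)$. It accepts iff the last coordinate at the last position ends up positive.

A single classifier uses the same weights and format at all lengths, as in Chiang et al. The classes of Li et al. are defined by families.

**Definition 5.** A *family* has one classifier for each input length $n$, with $O(1)$ layers, polynomial width, polynomially many heads, and a format $\mathbb F_n$. All its members use the same summation order. It has a *fixed format* if $\mathbb F_n$ does not depend on $n$.

## 4 Rounded Sums

### 4.1 Examples

Take binary32 and let $M=2^{24}$. The integers from $-M$ to $M$ are representable, while $\pm(M+1)$ rounds to $\pm M$.

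1. The sequential sum of $2^{30}$ ones is $M$. Their pairwise sum is $2^{30}$.

2. For $x,y\in\{0,1\}$,
$$((x\oplus(M-1))\oplus y)\oplus(1-M)=x\vee y. \tag{1}$$
Before the last addition, the value is $\min(M,\,M-1+x+y)$.

3. For $x,y\in\{0,1\}$,
$$((x\oplus(-M))\oplus(y\oplus(-1)))\oplus M=x\wedge y. \tag{2}$$
Before the last addition, the value is $\max(-M,\,-M-1+x+y)$.

### 4.2 Counters

The last two examples use only the following structure.

**Definition 6.** A *counter of range* $M\ge1$ for an operation $\circ$ consists of distinct elements $[-M],\dots,[M]$ such that
$$[a]\circ[b]=[\max(-M,\min(M,a+b))]\qquad\text{whenever }|a+b|\le M+1 .$$

**Lemma 1.** *In every format, $\oplus$ has a counter with $[a]=au$ and range $M\le2^p$.*

*Proof.* In a fixed-point format, take $M=2^p-1$, so that $Mu=\Omega$.

Otherwise take $M=2^p$. All multiples of $u$ from $-Mu$ to $Mu$ are representable, and the next representable number is $(M+2)u$. So $(M+1)u$ is a tie. Both rules resolve it to $Mu$, since $Mu=2^{p-1}\cdot2u$ and $p\ge2$. The negative side is symmetric. ∎

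### 4.3 Strahler numbers

**Definition 7.** The *Strahler number* $\sigma(T)$ of a leaf is 0. If the two subtrees of $T$ have numbers $a$ and $b$, then $\sigma(T)$ is $\max(a,b)$ when $a\ne b$, and $a+1$ when $a=b$.

The next lemma is standard (cf. Ehrenfeucht & Haussler, 1989).

**Lemma 2.**

*(a) Let $t$ be a term of depth at most $\sigma(T)$ over a commutative operation with a neutral element. The leaves of $T$ can be filled with leaves of $t$ and copies of the neutral element so that $T$ computes $t$.*

*(b) Every parallel order has $\sigma(T_m)=\Omega(\log m)$.*

*Proof.* (a) We use induction on $T$. If $t$ is a leaf, put it anywhere and make the other leaves neutral. If a subtree of the root has number $\sigma(T)$, place $t$ there and make the other subtree neutral. Otherwise both subtrees have number $\sigma(T)-1$, and each receives one immediate subterm of $t$.

(b) For $0<\lambda<1$, a tree of depth at most $D$ and Strahler number $\sigma$ has at most $(1+\lambda)^D\lambda^{-\sigma}$ leaves. This holds for a leaf. In any other tree, one subtree has number at most $\sigma-1$ and the other at most $\sigma$, so induction gives
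$$(1+\lambda)^{D-1}(\lambda^{1-\sigma}+\lambda^{-\sigma})=(1+\lambda)^D\lambda^{-\sigma}.$$
If $T_m$ has depth at most $c\log m$ with $c\ge1$, choose $\lambda$ so that $(1+\lambda)^c=\sqrt2$. Then $\lambda^{-\sigma(T_m)}\ge\sqrt m$. ∎

### 4.4 Normal form

Chiang et al. show that a fixed-precision encoder amounts to finitely many counts followed by one test. The same collapse occurs with rounded sums in place of counts.

**Theorem 3.** *For every classifier without masking, there are functions $f_1,\dots,f_k\colon\mathbb F^d\to\mathbb F$ such that acceptance of $w$ is determined by $A_n$ and the* profile
$$\pi(w)=\bigl(\operatorname{Sum}_j f_1(A_j),\dots,\operatorname{Sum}_j f_k(A_j)\bigr).$$

*Proof.* Let $f_1,\dots,f_k$ be all the functions from $\mathbb F^d$ to $\mathbb F$. We claim that each quantity computed at a position $i$ is a fixed function of $(A_i,\pi)$, and each quantity computed at a pair $(i,j)$ is a fixed function of $(A_i,A_j,\pi)$.

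The claim holds for the input vectors. It is preserved by scalar operations and by sums over coordinates or heads. The remaining step is a sum over positions, $\operatorname{Sum}_j g(A_i,A_j,\pi)$. The function $g(A_i,\cdot,\pi)$ is some $f_\ell$, where $\ell$ is determined by $(A_i,\pi)$. So the sum is the $\ell$-th entry of $\pi$. ∎

## 5 From Transformers to Circuits

Theorem 3 locates all the difficulty of a classifier in its sums. Families, too, can be bounded by bounding their sums.

**Theorem 4.** *Let $L$ be recognized by a family, with or without masking.*

*(a) If the format is fixed, then $L\in\mathsf{NC}^1$, whatever the order.*

*(b) If the format is fixed and $\sigma(T_m)$ is bounded, then $L\in\mathsf{AC}^0$.*

*(c) If $|\mathbb F_n|$ is polynomially bounded, then $L\in\mathsf{AC}^1$ for a parallel order, and $L\in\mathsf L/\mathrm{poly}$ for the sequential order.*

The computation has a constant number of stages. Each stage performs polynomially many independent operations, which are either scalar operations or sums of polynomial length. So it is enough to treat one operation.

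### 5.1 Fixed formats

Scalar operations have circuits of constant size.

For (a), let $T$ have $m>3$ leaves. Repeatedly descending into the larger subtree, we find a subtree $S$ with more than $m/3$ and at most $2m/3$ leaves. Let $T[c]$ be $T$ with $S$ replaced by a leaf holding $c$. Then $T$ evaluates to $b$ iff
$$\bigvee_{c\in\mathbb F}\bigl(S\text{ evaluates to }c\ \wedge\ T[c]\text{ evaluates to }b\bigr).$$
Both $S$ and $T[c]$ have at most $2m/3+1$ leaves, and $\mathbb F$ is fixed. Recursion therefore gives a formula of fan-in two and depth $O(\log m)$. This is the balancing argument of Spira (1971).

For (b), we use the fact, due to Li et al. (2024), that sequential summation in a fixed format is in $\mathsf{AC}^0$. (The maps $x\mapsto x\oplus c$ are nondecreasing, so they generate a finite aperiodic monoid, and products in such a monoid are in $\mathsf{AC}^0$ by Chandra et al., 1985.)

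In a tree with Strahler number $\sigma\ge1$, the nodes with number $\sigma$ form a path from the root. By commutativity, the tree computes a sequential sum of the subtrees hanging off that path, and all of these have smaller numbers. Induction gives circuits of polynomial size and depth $O(\sigma)$.

### 5.2 Growing formats

For (c), each scalar operation is a table of polynomial size, so it has circuits of polynomial size and constant depth. A parallel sum stacks $O(\log n)$ levels of these.

A sequential sum needs only an index and an accumulator, each of $O(\log n)$ bits, if the tables and weights are given as advice. A composition of constantly many logspace maps is again logspace. This finishes the proof of Theorem 4. ∎

### 5.3 Limits of a single classifier

The normal form also gives limitations that hold for all orders.

**Proposition 5.** *No single classifier without masking recognizes* PARITY *or* MAJORITY, *whatever its summation order and positional encoding.*

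*Proof.* Let $n$ be large, and keep $w_n=0$ throughout.

For PARITY, choose at least $(n-1)/|\mathbb F|^d$ positions below $n$ that have the same positional encoding. Starting from $0^n$, switch them to 1, one at a time. For each $f_\ell$, every switch moves a summand in the same direction. So each entry of the profile is monotone along this sequence, and the profile changes at most $k|\mathbb F|$ times. Some switch therefore changes the parity without changing the profile.

For MAJORITY, take a subtree $S$ of $T_n$ with $m$ leaves, where $n/3<m\le2n/3$. Let $K=|\mathbb F|^k$. For each $b$ from $\lfloor m/2\rfloor$ to $\lfloor m/2\rfloor+K$, choose a filling of $S$ with $b$ ones. Two of these, with $b<b'$ ones, give the same $k$ sums at the root of $S$.

Complete both fillings identically, with $\lfloor n/2\rfloor-b$ ones outside $S$. There is room, because this number is within $K+1$ of $(n-m)/2$. The two strings have the same profile, but only the second has a majority of ones. ∎

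## 6 From Formulas to Transformers

This section contains our three lower bounds. Each holds with or without masking.

**Theorem 6.** *For every format and every parallel order, some classifier with one layer, one head, width two and zero positional encoding recognizes an $\mathsf{NC}^1$-complete language.*

**Theorem 7.** *For every parallel order and every sequence of formats, each language in $\mathsf{NC}^1$ is recognized by a family with two layers and one head. In particular, for every parallel order and every fixed format, families recognize exactly $\mathsf{NC}^1$.*

**Theorem 8.** *Suppose that each $\mathbb F_n$ has at least four exponents and precision at least $6+\log\log(n+1)$. Then, under the sequential order, each language in $\mathsf{NC}^1$ is recognized by a family with two layers and one head.*

We first show that a transformer can evaluate a prescribed sum. We then turn formulas into parallel sums and into sequential sums.

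### 6.1 Computing a sum

Like Chiang et al., we use uniform attention, $W^Q=W^K=0$. At the last position, every attention weight is then
$$\alpha=1\oslash\operatorname{Sum}(1,\dots,1).$$
The denominator lies between 1 and $\Omega$, so $2^{-r}\le\alpha\le1$. We can compensate for this factor exactly.

**Lemma 9.** *If $2^{-r}\le\alpha\le1$, there is a $v\in\mathbb F$ with $\alpha\otimes v=u$.*

*Proof.* Let $v$ be the power of two with $2u/3<\alpha v\le4u/3$. Then $u\le v\le2^{r-s}\le1$, so $v\in\mathbb F$. All elements of $\mathbb F$ are multiples of $u$, so the one nearest to $\alpha v$ is $u$. ∎

Call a summand *simple* if it is a constant in $\mathbb F$, or has the form $\pm cu\,\mathbb I[w_j=a]$ with $c\in\{1,8\}$.

**Lemma 10.** *Let $z_1,\dots,z_d$ be simple summands, where $d\ge5n|\Sigma|$. For any format and order, there is a classifier with two layers, one head and width $d$ that accepts $w\in\Sigma^n$ iff $\operatorname{Sum}(z_1,\dots,z_d)>0$.*

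*Proof.* See Appendix A. ∎

### 6.2 Parallel orders

**Lemma 11.** *Suppose that $\circ$ has a counter. For every formula $\phi$ of fan-in two and depth $h$, there is a term over $\circ$ of depth at most $3h$ whose value is $[\phi(w)]$. Each leaf of the term is an element of the counter or has the form $[\mathbb I[w_j=a]]$.*

*Proof.* Replace each OR gate by (1) and each AND gate by (2), reading $\oplus$ as $\circ$ and each integer $a$ as $[a]$. Both terms have depth three. Every addition in them has exact result between $-M-1$ and $M+1$, so they are correct in any counter. ∎

*Proof of Theorem 7.* Take formulas of fan-in two and depth $h=O(\log n)$. By Lemmas 1 and 11, each becomes a term over $\oplus$ of depth at most $3h$, with simple leaves and value $u\phi(w)$.

By Lemma 2(b), there is a polynomially bounded $d\ge5n|\Sigma|$ with $\sigma(T_d)\ge3h$. Lemma 2(a) places the term in $T_d$, and Lemma 10 gives the classifier. The converse for fixed formats is Theorem 4(a). ∎

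That construction evaluates the formula inside a matrix–vector product. The next one evaluates it inside attention.

*Proof of Theorem 6.* Let $\alpha=1\oslash\Omega$, and take $v$ from Lemma 9. Use the alphabet $\{-1,0,1\}$ with $\mathrm{WE}(a)=(av,0)$. Attention is uniform, $W^V$ moves the first coordinate to the second, and the FFN is zero. Let $L$ be the language recognized. By Theorem 4(a), $L\in\mathsf{NC}^1$.

Consider a length $m$ with $\sigma(T_m)\ge r$. The complete tree of depth $r$, with ones at its leaves, evaluates to $\operatorname{rd}(2^r)=\Omega$. By Lemma 2(a) and monotonicity, the sum of $m$ ones is therefore $\Omega$. So at length $m$, every attention weight at the last position is $\alpha$, and
$$y_1\cdots y_m\in L\iff\operatorname{Sum}(y_1u,\dots,y_mu)>0. \tag{3}$$

Now take any language in $\mathsf{NC}^1$, with formulas of fan-in two and depth $h=O(\log n)$, and apply Lemmas 1 and 11. Replace each nonzero constant $au$ by a balanced sum of $|a|$ copies of $u$ or of $-u$. This sum is exact, and it has depth at most $p$ because $|a|\le M\le2^p$.

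The resulting term has depth at most $3h+p$. Each leaf takes values in $\{-u,0,u\}$ and depends on at most one input symbol. By Lemma 2, we can place the term in a tree $T_m$ with $m$ polynomial in $n$ and $\sigma(T_m)\ge\max(r,3h+p)$. By (3), this is a projection to $L$. ∎

### 6.3 The sequential order

A sequential sum has only one accumulator, so it cannot hold the values of two subformulas side by side. Instead, we let the accumulator record where the evaluation stands. Near a power of two, a small summand can move the accumulator if it is below that power and be rounded away if it is above. This gives a conditional step.

Let the accumulator value $8au$ represent the integer *state* $a$. The move $U_t$ sends state $t$ to $t+1$, and the move $D_t$ sends $t$ to $t-1$. Both fix all other states.

**Lemma 12.** *Suppose that the format has at least four exponents, $R\ge1$, and $2^p\ge8(R+1)$. For $|t|\le R$, each of $U_t$ and $D_t$ can be carried out, on all states $|a|\le R$, by adding a fixed sequence of seven constants.*

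*Proof.* See Appendix B. ∎

We evaluate a formula by short-circuiting. Once the value of a gate is known, the state is parked out of reach of the gate's remaining children. This adapts the encoding of formulas as paths in grid graphs (Barrington et al., 1998; Allender et al., 2009).

**Lemma 13.** *Let $\phi$ be a formula of any fan-in, with $N$ nodes and depth $H$. Suppose that the format has at least four exponents and $2^p\ge8(H+3)$. Then some sequence of $O((H+1)N)$ simple summands has sequential sum $8u\phi(w)$.*

*Proof.* Apply Lemma 12 with $R=H+2$. For each subformula $\psi$ of depth $h$, we construct a sequence $P_\psi$ with two properties:

1. It sends state 0 to state $\psi(w)$.
2. It fixes every state $a$ with $-H\le a<-h$ or $h+1<a\le H+1$.

**Case $\psi$ is a leaf with value $x$.** Add $8xu$, perform $U_1$, and add $-8xu$. The first and last additions are exact, and the move is applied to a state of absolute value at most $R$. If $x=1$, the net effect is $U_0$. If $x=0$, it is $U_1$. Either way, 0 goes to $x$, and states other than 0 and 1 are fixed.

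**Case $\psi=\psi_1\vee\dots\vee\psi_k$.** For each $i$ in turn, run $P_{\psi_i}$ and then $U_1,\dots,U_h$. The state stays at 0 while the children are false. The first true child takes it to $h+1$. There it is fixed by the later moves, and by the later children because they have depth less than $h$. Finish with $D_{h+1},\dots,D_2$, which sends $h+1$ to 1 and fixes 0.

**Case $\psi=\psi_1\wedge\dots\wedge\psi_k$.** For each $i$ in turn, run $P_{\psi_i}$, then $D_0,D_{-1},\dots,D_{1-h}$, and then $D_1$. A true child returns the state to 0. The first false child takes it to $-h$, where the later children and moves fix it. Finish with $U_0$ followed by $U_{-h},\dots,U_{-1}$, which sends 0 to 1 and $-h$ to 0.

In the last two cases, every new move has its index between $-h$ and $h+1$, so property 2 follows by induction. Each node contributes $O(H+1)$ summands. The sequence $P_\phi$ is the one required. ∎

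*Proof of Theorem 8.* Take formulas of fan-in two and depth at most $c\log(n+1)$, where $c$ is an integer. Rewrite each band of $c$ levels in disjunctive normal form. The new formulas have bounded fan-in and depth
$$H\le2\lceil\log(n+1)\rceil\le4\log(n+1),$$
so they have polynomial size. Since $2^p\ge64\log(n+1)\ge8(H+3)$, Lemma 13 applies. Append zeros if necessary and use Lemma 10. ∎

### 6.4 Relationship to FOC[+;MOD]

The languages of Theorem 6 escape the logic of Chiang et al. unconditionally.

**Proposition 14.** *No $\mathsf{NC}^1$-hard language is definable in $\mathsf{FOC}[+;\mathsf{MOD}]$.*

*Proof.* By the normal form of Chiang et al. (2023, Theorem 1), the truth of a sentence depends only on how often each symbol occurs in each residue class of positions, for some fixed modulus.

Suppose that $\{xx\mid x\in\{0,1\}^+\}$, which is in $\mathsf{NC}^1$, projects to a definable language. On inputs of length $2n$, consider the output positions that depend on the first half of the input. Their counts take only polynomially many values. So for large $n$, two different first halves $x$ and $x'$ give the same counts. Then $xx$ and $x'x$ receive the same answer, a contradiction. ∎

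## 7 Related Work

Strobl et al. (2024) and Kolaitis & Sengupta (2026) survey the expressivity of transformers. We discuss only work that bears on summation.

### 7.1 Upper bounds

One group of results treats a long sum as a single operation. It includes the $\mathsf{TC}^0$ bounds of Merrill & Sabharwal (2023) and Chiang (2025), and the logical bounds of Chiang et al. (2023) and Yang et al. (2025). Our results do not contradict these theorems. They show that this treatment of sums is an essential hypothesis.

A second group rounds after each addition along a chain. The closest work to ours is that of Li et al. (2024), whose $\mathsf{AC}^0$ bound is the case $\sigma\le1$ of Theorem 4(b). Theorem 7 answers their question about trees. Theorem 8 shows that their $\mathsf{TC}^0$ bound for fixed-point numbers cannot be extended even to two exponent bits, unless $\mathsf{TC}^0=\mathsf{NC}^1$. London & Kanade (2025) obtain $\mathsf{AC}^0$ and $\mathsf{TC}^0$ in a related model with pause tokens. Ahvonen et al. (2025) add floating-point numbers in sorted order, so that multiplicities matter only up to a threshold.

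### 7.2 Lower bounds

It is not new that rounding can do useful work. Foerster (2017) uses it as the nonlinearity of an otherwise linear network, and Murphy (2023) builds general computation from floating-point additions and multiplications by constants. Park et al. (2026) show that floating-point transformers need not be permutation-equivariant. In our setting, a single sum must do the whole computation, with a prescribed bracketing and no reuse of intermediate results.

Non-associative operations were studied as a source of computational power by Bédard et al. (1993). Barrington et al. (1998) relate the width of grid graphs to circuit depth, and Allender et al. (2009) prove $\mathsf{NC}^1$-hardness for restricted grid reachability problems. Lemma 12 is what lets a floating-point accumulator follow paths of this kind.

We know of no earlier $\mathsf{NC}^1$-hardness result for constant-depth transformers that comes from the order of summation.

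## 8 Discussion

### 8.1 Relationship with other complexity classes

Every regular language is in $\mathsf{NC}^1$. So under any parallel order, a two-layer family with a fixed format solves the word problem of $S_5$, without padding or chain of thought.

Single classifiers without masking behave differently. Under a parallel order, they recognize an $\mathsf{NC}^1$-complete language but not PARITY. They also miss MAJORITY, which is definable in $\mathsf{FOC}[+;\mathsf{MOD}]$. With Proposition 14, this makes them incomparable with that logic.

For the sequential order, the $\mathsf{AC}^0$ bound fails however slowly the precision grows.

**Proposition 15.** *If each $\mathbb F_n$ has at least four exponents and the precision $p(n)$ tends to infinity, then some family with the sequential order recognizes a language outside $\mathsf{AC}^0$.*

*Proof.* For large $n$, let $b=\lfloor\sqrt{\log n}\rfloor$ and $k=\min(b,\,2^{p(n)-4}-2)$. Consider the parity of the first $m=b^k\le n$ bits, and reject all inputs of the remaining small lengths.

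A $b$-ary tree of disjunctive normal forms computes this parity with depth $2k$ and at most $(b2^b)^k\le n^2$ leaves. Since $8(2k+3)\le2^{p(n)}$, Lemmas 13 and 10 give a family.

Circuits of any constant depth $D\ge2$ for the parity of $m$ bits have size $2^{\Omega(m^{1/(D-1)})}$ (Håstad, 1986). Here $m=(\log n)^{\omega(1)}$, so this size is superpolynomial in $n$. ∎

### 8.2 Transformer variants

In Theorem 6, the softmax denominator saturates. Chiang et al. avoid overflow by writing attention as a ratio of averages,
$$c_i=\operatorname{Avg}_j\bigl(e_{ij}\otimes W^Vx_j\bigr)\oslash\operatorname{Avg}_j e_{ij}.$$
Hardness persists in this form if the averages are computed pairwise.

**Proposition 16.** *Take a fixed-point format with ties to even. Suppose that, when $n$ is a power of two, averages are computed along the complete binary tree using $x\circ y=\operatorname{rd}((x+y)/2)$. Then a one-layer classifier recognizes an $\mathsf{NC}^1$-hard language, and no overflow occurs on the strings produced by the reductions.*

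*Proof.* We have $x\circ x=x$, $0\circ u=0$, $0\circ2u=u$ and $u\circ2u=2u$. So $[-1]=0$, $[0]=u$ and $[1]=2u$ form a counter of range 1. It is closed under $\circ$ and has neutral element $[0]$.

Give each symbol $a\in\{-1,0,1\}$ the value $[a]$, and use uniform attention. The denominator is exactly 1, so the head returns the value of the tree. Let the FFN's bias subtract $u$. By Lemmas 11 and 2(a), a formula of fan-in two and depth $h$ projects to a string of length $2^{3h}$, which is accepted iff the formula is true. ∎

Layer normalization consists of sums over coordinates and scalar operations, so the upper bounds of §§4–5 extend to it. We have proved the lower bounds without it.

### 8.3 Next steps

Two gaps remain. For fixed formats, bounded Strahler number gives $\mathsf{AC}^0$, and the proof of Theorem 7 shows that Strahler number $\Omega(\log m)$ gives $\mathsf{NC}^1$. We have not classified the orders in between. For logarithmic precision, the three new entries of Figure 1 all contain $\mathsf{NC}^1$, but we have not identified the classes exactly.

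Our constructions choose their summands deliberately, and we make no claim that training finds them. What they show is that a $\mathsf{TC}^0$ bound for transformers with stepwise rounding must restrict the summation order and number format, or else assume that the network's answers are insensitive to rounding, unless $\mathsf{TC}^0=\mathsf{NC}^1$.

## A Proof of Lemma 10

Reserve the following coordinates:

- $|\Sigma|$ coordinates for a one-hot word embedding;
- $n$ coordinates for a one-hot positional encoding;
- two blocks $X$ and $Y$, each indexed by pairs $(j,a)$ with $1\le j\le n$ and $a\in\Sigma$;
- the last coordinate, for the output.

These number at most $5n|\Sigma|$. All coordinates outside the two one-hot blocks start at zero. Every weight used below is representable, since $\mathbb F$ contains all powers of two from $u$ to 8.

**First layer.** Set $W^V=0$. At position $i$, hidden unit $(j,a)$ of the FFN computes
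$$\max\bigl(0,\ \mathbb I[w_i=a]+\mathbb I[i=j]-1\bigr)=\mathbb I[i=j\wedge w_j=a],$$
and $W^{(2)}$ copies this into $X_{j,a}$. Each inner product has at most two nonzero summands, both equal to 1. So the computation is exact under every order.

**Second layer, attention.** Use uniform attention. Let $\alpha$ be the common attention weight at position $n$, and take $v$ from Lemma 9. Let $W^V$ send $X_{j,a}$ to $Y_{j,a}$ with weight $v$. Only position $j$ can contribute a nonzero summand to $Y_{j,a}$. So at position $n$,
$$Y_{j,a}=u\,\mathbb I[w_j=a].$$
Masking has no effect at this position.

**Second layer, FFN.** Hidden unit $\ell$ computes $|z_\ell|$. If $z_\ell$ is a constant, the unit has zero weights and bias $|z_\ell|$. If $z_\ell=\pm cu\,\mathbb I[w_j=a]$, it has zero bias and the single weight $c$ on $Y_{j,a}$.

Put the sign of $z_\ell$, which does not depend on $w$, in entry $\ell$ of the last row of $W^{(2)}$, and set $b^{(2)}=0$. The products in that row are exactly $z_1,\dots,z_d$, and they are added along $T_d$. The output coordinate was zero before this step, so it ends as $\operatorname{Sum}(z_1,\dots,z_d)$. ∎

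## B Proof of Lemma 12

Measure all numbers in units of $u$, and let $B=2^{p+2}$. Since there are at least four exponents, every multiple of 8 with absolute value below $2B$ is representable. The representable numbers from $B/2$ to $B$ are exactly the multiples of 4. Those from $B$ up to but excluding $2B$ are exactly the multiples of 8. The numbers $\pm3$ are also representable.

For representable $x$ with $B/2<x<2B$, it follows that
$$
x\oplus3=\begin{cases}x+4&x<B\\ x&x\ge B,\end{cases}
\qquad
x\oplus(-3)=\begin{cases}x-4&x\le B\\ x&x>B.\end{cases}
$$
None of these roundings is a tie.

To perform $U_t$, add
$$B-8t-8,\quad 3,\quad 3,\quad 8,\quad -3,\quad -3,\quad 8t-B .$$
The first and last constants are multiples of 8 with absolute value below $2B$, so they are representable.

Starting from $8a$, the first addition gives exactly $y=B+8(a-t-1)$. We have $8(2R+1)<2^{p+1}=B/2$. So $y$, and every entry of the following table before its last column, lies strictly between $B/2$ and $2B$.

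| Case | Value of $y$ | After $3,3$ | After $8$ | After $-3,-3$ | After $8t-B$ |
|---|---|---|---|---|---|
| $a<t$ | $y\le B-16$ | $y+8$ | $y+16\le B$ | $y+8$ | $8a$ |
| $a=t$ | $y=B-8$ | $B$ | $B+8$ | $B+8$ | $8(t+1)$ |
| $a>t$ | $y\ge B$ | $y$ | $y+8>B$ | $y+8$ | $8a$ |

This is $U_t$. Because rounding is odd, negating the seven constants for $U_{-t}$ gives the map $a\mapsto-U_{-t}(-a)$, which is $D_t$. ∎
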